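Claude

*Autonomous unpublished manuscript*

UDC 519.856

# The price of adapting to subgradient norms in dual methods for mixed traffic equilibrium models

**Abstract**

The dual objective of a mixed traffic equilibrium model is a nonsmooth shortest-path term plus a known separable term. Gasnikov, Gasnikova and Nesterov sought an iteration bound for this problem in which the squared Lipschitz constant is replaced by the harmonic mean of the observed squared subgradient norms. For Beckmann links they left it unproved. We show that no method, even a randomized one, satisfies such a bound with an absolute constant if it sees the network only through shortest-path loads at dual feasible points. When the norms may differ by a large factor $\kappa$, the best possible constant, in the worst case over the accuracy, has order exactly $\kappa^{2/5}$. The hard networks have one origin–destination pair and consist of constant-cost links and either BPR links or capacitated links. We also show that an absolute constant becomes attainable once the single smallest norm is left out of the mean. Both upper bounds extend to general composite convex problems and assume a known bound on the distance to a solution.

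## 1. Introduction

A mixed model combines links of Beckmann type [2] with links of stable dynamics type [3]. In [1] its dual is solved by composite mirror descent with steps $\varepsilon/M_k^2$, where $M_k$ is the norm of the $k$-th shortest-path load. These steps are meant to give accuracy $\varepsilon$ as soon as

$$N+1\ \ge\ C\,\frac{\tilde M_N^2R^2}{\varepsilon^2},\qquad \tilde M_N^2=\Big(\frac1{N+1}\sum_{k=0}^N M_k^{-2}\Big)^{-1},\tag{1}$$

where $R$ is the distance to a solution and $C=1$. For BPR costs, the key inequality (\*) of [1] is proved there only for constant steps, which gives the arithmetic mean of the $M_k^2$ instead of the harmonic mean. We determine the smallest $C$ for which *any* method satisfies (1).

Without a composite term, (1) holds with an absolute constant; see Levy [4] and the discussion in [5]. The composite bounds known to us use the maximum or the arithmetic mean of the $M_k^2$ [6, 7]. The later analysis of traffic problems in [8] uses a uniform bound. In (1) these results give $C=O(\kappa^2)$, where $\kappa$ is the ratio of the largest possible norm to the smallest. The closest negative result is [9], which shows that a composite term prevents AdaGrad from adapting to smoothness. It concerns one algorithm and a different guarantee. The classical lower bound [10] gives only $C\ge\mathrm{const}$.

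Several known ideas are used below. Hiding many alternatives, of which each oracle call reveals about one, comes from [10]. Parametric problems are known to have approximate solution paths with about $\varepsilon^{-1/2}$ pieces [11, 12], and the same count appears in §§3 and 4. The basic step of §4 is a Polyak-type step [13], and §5 modifies the standard analysis of bundle methods [14, 15].

The paper is organized as follows. In §2 we define the oracle model. In §3 we prove the lower bound. In §§4 and 5 we give two methods which together match it; the second satisfies (1) with an absolute constant when one observation is discarded. In §6 we give a two-route counterexample to (\*) and discuss the scope of the results.

## 2. The dual problem and the adaptive complexity bound

Let $\Gamma=(V,E)$ be a directed graph with demands $d_w$, $w\in W$. Link $e$ has free-flow time $\bar t_e>0$, and $y_e=t_e-\bar t_e$ is its *delay*. All norms are Euclidean.

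A link of *type* $\mu\in(0,1]$ has the BPR cost $\tau_e(f)=\bar t_e+a_e(f/\bar f_e)^{1/\mu}$. The usual choice is $\mu=1/4$. A link of type $\mu=0$ is a stable dynamics link of capacity $\bar f_e$. In both cases the conjugate of the link potential is

$$\sigma_e^*(t_e)=\frac{\bar f_e\,y_e}{1+\mu}\Big(\frac{y_e}{a_e}\Big)^{\mu},\qquad y_e\ge0 .$$

A *connector* is an uncapacitated link of constant cost $\bar t_e$. Its conjugate is zero at $\bar t_e$ and infinite above $\bar t_e$. The dual problem of [1] is

$$\Upsilon(t)=\underbrace{-\sum_{w\in W}d_wT_w(t)}_{F(t)}+\underbrace{\sum_{e\in E}\sigma_e^*(t_e)}_{h(t)}\ \to\ \min_{t\in Z},\tag{2}$$

where $T_w(t)$ is the shortest-path length for the pair $w$, and $Z=\{t\ge\bar t:\ t_e=\bar t_e\text{ on connectors}\}$. An *$\varepsilon$-solution* is a point $t\in Z$ with $\Upsilon(t)\le\Upsilon_*+\varepsilon$.

At $t\in Z$ the oracle puts each demand on one shortest path and returns the link flows $f(t)$. Thus $-f(t)\in\partial F(t)$ and $F(t)=-\langle f(t),t\rangle$. A method is given the list of links with their costs and capacities, the accuracy $\varepsilon$, and a number $R$ with $\|t^*-\bar t\|\le R$ for some solution $t^*$. It obtains all other information from the oracle. It may be randomized, and its computations, its memory and its choice of points in $Z$ are unrestricted.

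For calls at $t^0,t^1,\dots$ put $f^k=f(t^k)$ and $M_k=\|f^k\|$. The *charge* of the $k$-th call is

$$c_k=\frac{\varepsilon^2}{R^2M_k^2}.$$

Condition (1) says that $c_0+\dots+c_N\ge C$. A method has *budget* $C$ if it stops no later than the first $N$ for which this holds.

Let $\mathcal P_\mu(Q,q)$ be the class of problems whose links are connectors or have type $\mu$, and for which

$$q\le \|f(t)\|R/\varepsilon\le Q\qquad\text{for all }t\in Z .$$

Put $\kappa=Q/q$. Let $C_\mu(Q,q)$ be the infimum of the budgets of methods that return an $\varepsilon$-solution with probability at least $1/2$ on every problem in this class.

## 3. A lower bound for all methods

We build a network in which the cost of a bypass decides which of many groups of hidden links matters at equilibrium. A method learns this cost only when the oracle returns the bypass, and that call exhausts its budget. It must therefore have explored the right group in advance.

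Fix $\mu\in[0,1]$, an even $n\ge4$ and an integer $L\ge1$. Put

$$K=n^3,\qquad \eta=\frac{L}{2n},\qquad I=\{n/2+1,\dots,n\}.$$

*Lines.* There is an outbound line $u_n\to\dots\to u_0$ and an inbound line $v_0\to\dots\to v_n$. Section $r$ of these lines joins $u_r$ to $u_{r-1}$, respectively $v_{r-1}$ to $v_r$. It is a chain of $L$ links of type $\mu$ with $\bar f_e=r$ and $a_e=1$. The only demand is $d=2n$, from $u_n$ to $v_n$.

*Crossings.* For all $j,l\ge0$ with $j+l\in I$ there is a crossing from $u_j$ to $v_l$. The crossings with $j+l=i$ form *diagonal* $i$. Each crossing consists of a connector from $u_j$ to $v_l$, called the *detour*, and $K$ *tracks* leaving $u_j$. A track is a chain of $nL$ links of type $\mu$ with $\bar f_e=1/(4K)$ and $a_e=1/(2n^2)$, followed by a connector. The track is *open* if this connector ends at $v_l$, and *closed* if it ends at a dead end.

The free-flow times of the links of type $\mu$ are arbitrary, so they may be proportional to $a_e$, as in the usual BPR formula. Choose a large constant $A$ and positive connector costs so that the free-flow time of a route through crossing $(j,l)$ is

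$$A+\eta(j+l)^2\ \text{ via a track, if open},\qquad A+\eta(j+l)^2+\eta\ \text{ via the detour}.$$

*Bypasses.* For $i\in I$ put $\rho=i/n\in(1/2,1]$ and

$$z_r=\begin{cases}\rho,& r\le i+1,\\ \rho\,\big((i+1)/r\big)^{1/\mu},& r>i+1,\end{cases}\qquad U=2L\sum_{r=1}^nz_r,\qquad B_i=A+U-\eta i^2+\eta .$$

For $\mu=0$ the second case is read as $z_r=0$. Bypass $i$ is a connector of cost $B_i$ leaving $u_n$. In the network $\Gamma_i$, bypass $i$ ends at $v_n$ and the other bypasses end at dead ends. In $\Gamma_\infty$ they all end at dead ends.

The link data given to a method are the same in all these networks, whichever tracks are open.

Say that $t$ *misjudges* a track if the track is open and its total delay is at most $\eta/2$, or if it is closed and its total delay exceeds $\eta/2$.

**Lemma 1.** *For $i\in I$ and any set of open tracks, problem (2) on $\Gamma_i$ has a solution with $\|t^*-\bar t\|\le2\sqrt{nL}$. If $t\in Z$ misjudges $\nu$ tracks of diagonal $i$, then*

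$$\Upsilon(t)-\Upsilon_*\ge\frac{\nu\eta}{32K}.$$

**Proof.** Define $t^*$ as follows. Each link of section $r$ of either line has delay $z_r$. On the open tracks of diagonal $i$, each link of type $\mu$ has delay $a_e$, so each such track has total delay $\eta$. All other delays are zero. Then

$$\|t^*-\bar t\|^2\le 2nL+\frac{(n+1)K\cdot nL}{4n^4}\le4nL .$$

A route through crossing $(j,l)$ accumulates on the two lines the delay

$$U-L\sum_{r\le j}z_r-L\sum_{r\le l}z_r\ \ge\ U-2\eta i(j+l),$$

with equality if $j+l=i$. Leaving out the track delay or the extra $\eta$ of the detour, its length is therefore at least $B_i-\eta+\eta(j+l-i)^2$, again with equality if $j+l=i$. Hence all routes have length at least $B_i$, and those through diagonal $i$ have length exactly $B_i$.

Now define route flows $x^*$. Send $\rho^\mu$ through each of the $i+1$ crossings of diagonal $i$. Of this, $1/(4K)$ goes on each open track and the remainder, at least $1/4$, goes on the detour. The rest of the demand takes the bypass. Only shortest routes are used.

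Let $f^*$ be the resulting link flows. Section $r$ carries $\min\{r,i+1\}\rho^\mu$. If $\mu>0$, then $t_e^*=\tau_e(f_e^*)$ on every link. If $\mu=0$, no capacity is exceeded and every delayed link is saturated. In either case $f^*_e$ is a subgradient of $\sigma_e^*$ on its part of $Z$ at $t^*_e$.

Write $G_p(t)$ for the length of route $p$. Since $\sum_px_p^*G_p(t)=-F(t^*)+\langle f^*,t-t^*\rangle$, every $t\in Z$ satisfies

$$\Upsilon(t)-\Upsilon(t^*)=\sum_px_p^*\Big(G_p(t)-\min_{p'}G_{p'}(t)\Big)+\sum_e\Big[\sigma_e^*(t_e)-\sigma_e^*(t_e^*)-f_e^*(t_e-t_e^*)\Big].\tag{3}$$

All terms are nonnegative, so $t^*$ is optimal.

Suppose an open track of diagonal $i$ is misjudged. Then the route through the detour of its crossing is at least $\eta/2$ longer than a shortest route. This route contributes at least $\eta/8$ to the first sum in (3), which covers all $K$ tracks of the crossing.

On a closed track $f_e^*=0$ and $t^*_e=\bar t_e$. If the track is misjudged, Jensen's inequality shows that its links contribute at least

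$$\frac1{4K}\cdot\frac\eta2\cdot\frac{2^{-\mu}}{1+\mu}\ \ge\ \frac{\eta}{32K}$$

to the second sum. □

**Theorem 1.** *Let $\mu\in[0,1]$, $Q\ge2^{17}$ and $0<q\le1$. For every method with budget*

$$C\le2^{-42}\min\{\sqrt Q,\ q^{-2}\}$$

*there is a problem in $\mathcal P_\mu(Q,q)$ on which it fails to return an $\varepsilon$-solution with probability greater than $4/5$. The network is acyclic, has one origin–destination pair, and has size polynomial in $Q$ and $1/q$.*

**Proof.** Let $n$ be the largest even integer with $2^{13}n^2\le Q$. Then $n\ge4$ and $n\ge2^{-8}\sqrt Q$. Put

$$L=\lfloor2^{24}n^3/q^2\rfloor,\qquad R=2\sqrt{nL},\qquad\varepsilon=2^{-10}L .$$

Every route has between $1$ and $4nL$ links, so

$$q\ \le\ 2^{12}\sqrt{n^3/L}\ \le\ M_kR/\varepsilon\ \le\ 2^{13}n^2\ \le\ Q .$$

By Lemma 1, every $\Gamma_i$ with $i\in I$ belongs to $\mathcal P_\mu(Q,q)$.

Each call has charge at least $2^{-26}n^{-4}$, and $C\le2^{-34}n$. So the method makes at most $\lceil n^5/256\rceil\le n^5/160$ calls. A call that returns the bypass has charge $2^{-24}L/n^3\ge q^{-2}/2\ge C$, so it is the last call.

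Open each track independently with probability $1/2$. Implement the oracle as follows. It sorts all potential routes by length, breaking ties in a fixed order, and scans the list until it reaches a route that exists. When the scan meets a track whose state has not yet been looked at, it *inspects* that track. An inspection ends the scan with probability $1/2$, so each call makes at most two inspections in expectation.

Run the method on $\Gamma_\infty$, under the same budget. The expected number of inspections is at most $n^5/80$. Since $|I|=n/2$, some diagonal $i$ receives at most $n^4/40$ inspections in expectation. Fix this $i$.

Now run the method on $\Gamma_i$, with the same track states and the same internal randomness. The two runs agree until the bypass is returned. The scan in that call inspects no more than the corresponding scan on $\Gamma_\infty$, and the method then stops. Thus every track inspected on $\Gamma_i$ is also inspected on $\Gamma_\infty$.

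By Markov's inequality, with probability at least $0.9$ at most $n^4/4$ tracks of diagonal $i$ are inspected. The diagonal has more than $n^4/2$ tracks, so at least $n^4/4$ then remain uninspected.

Condition on the internal randomness and on the results of all inspections in the run on $\Gamma_i$. This fixes the output, while the uninspected states remain independent and uniform. Each uninspected track is therefore misjudged independently with probability $1/2$. By Hoeffding's inequality, more than $n^4/16$ tracks of diagonal $i$ are misjudged with conditional probability at least $1-e^{-n^4/32}\ge1-e^{-8}$. In that event Lemma 1 shows that the error exceeds

$$\frac{n^4}{16}\cdot\frac{\eta}{32K}=\frac{L}{1024}=\varepsilon .$$

The failure probability is at least $0.9(1-e^{-8})>4/5$ on average over the track states, and hence for some fixed choice of them. □

## 4. The first method: raising the composite term gradually

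In §§4 and 5 the network structure is needed only for recovering flows. The function $F$ may be any finite convex function with a value and subgradient oracle. The function $h$ may be any known continuous convex function on a closed convex set $Z$ with $h\ge h(\bar t)=0$. In particular, links of different types may be mixed freely.

In both sections we use the variable $x=(t-\bar t)/R$, measure function values in units of $\varepsilon/11$, and shift $F$ so that $F(0)=0$. Let $X$ be the part of the feasible set with $\|x\|\le1$. It contains a solution $x^*$. The required accuracy is now $11$, and the $k$-th subgradient satisfies

$$\|g_k\|=11M_kR/\varepsilon,\qquad c_k=121\,\|g_k\|^{-2}.$$

We call $\|g_k\|^{-2}$ the *reduced charge*. The first call is at $x_0=0$.

Until it finds a solution, the first method keeps $h$ from rising much above $h(x^*)$. A very small subgradient can then occur only at an $\varepsilon$-solution. Progress is measured by the *level*

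$$r=\big\lfloor-\min_kF(x_k)\big\rfloor ,$$

where the minimum is over the calls made so far.

*Step $(\lambda,a,s)$.* The state is a pair of vectors $(u,v)$, and $\lambda\in[0,1]$. Project the state onto the convex set

$$\{(u,v):\ x=(1-\lambda)u+\lambda v\in X,\ \ h(x)\le a\},$$

and call the oracle at the resulting $x$, obtaining $g$. The step is a *hit* if $F(x)\le1-s$. Otherwise it is a *miss*, and we subtract $\big((1-\lambda)g,\lambda g\big)/\|g\|^2$ from the state.

A *series* of steps starts from the state $(0,0)$. It is *abandoned* as soon as the reduced charges of its misses total more than $2$.

*Estimate$(s)$, for an integer $s\le r$.* If $s\le0$, return $\hat\psi(s)=0$. Otherwise let $x'$ be the first point called with $F(x')\le-s$. For $a=h(x')-1,\ h(x')-2,\dots$ run a new series of steps $(0,a,s)$ until its first hit. At the first $a$ for which $a<0$ or the series is abandoned, return $\hat\psi(s)=a+2$.

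*Advance$(p,b)$, for $p\le r$ and $b$ a power of two.* Compute $\hat\psi(p)$ and $\hat\psi(p-b)$. Then run one series for as long as $r<p+b$, using at each step

$$\lambda=\frac{r+1-p}{b},\qquad a=(1+\lambda)\hat\psi(p)-\lambda\hat\psi(p-b)+4,\qquad s=r+2.\tag{4}$$

If this series is abandoned, run Advance$(p,b/2)$ and then Advance$(p+b/2,b/2)$. On return, $r\ge p+b$.

The method runs Advance$(0,\bar b)$, where $\bar b\ge1$ is the least power of two not smaller than $\|g_0\|$. It stops when this procedure ends, when the budget is exhausted, or when an instruction cannot be carried out. It returns the called point with the least value of $\Upsilon$.

**Lemma 2.** *Suppose there are $u^*,v^*\in X$ such that, at every step of a series, the point $x^\circ=(1-\lambda)u^*+\lambda v^*$ satisfies $h(x^\circ)\le a$ and $F(x^\circ)\le-s$. Then the series is not abandoned.*

**Proof.** The squared distance from the state to $(u^*,v^*)$ is initially at most $2$, and projections do not increase it. At a miss, $\langle g,x-x^\circ\rangle\ge F(x)-F(x^\circ)>1$. The update therefore lowers the squared distance by at least $2\|g\|^{-2}-\|g\|^{-2}=\|g\|^{-2}$. □

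**Theorem 2.** *With any budget $C\ge2^{19}\sqrt{M_0R/\varepsilon}$, this method returns an $\varepsilon$-solution.*

**Proof.** Call $x$ *bad* if $\Upsilon(x)>\Upsilon_*+11$. Consider the run for as long as all called points are bad. We show that the method cannot stop during this part of the run.

Put $s^*=-F(x^*)$. Since $0$ is bad, $11<s^*\le\|g_0\|\le\bar b$. For $s\le s^*$ define

$$\psi(s)=\min\{h(x):\ x\in X,\ F(x)\le-s\}.$$

This function is convex and nondecreasing, and it vanishes for $s\le0$. Also $\psi(s)-s\ge\Upsilon_*$, with equality at $s^*$, where $\psi(s^*)=h(x^*)$. So $\psi(s)-s$ is nonincreasing, and all slopes of $\psi$ lie in $[0,1]$.

*An invariant.* We prove by induction on the calls that

$$r<s^*-2,\qquad h(x)\le\psi(r)+9\ \text{ for a point $x$ called at level } r.\tag{5}$$

The second inequality gives $h(x)\le h(x^*)+9$. Since $x$ is bad, it follows that

$$F(x)>2-s^*,\qquad\|g\|\ge\frac{F(x)+s^*}{2}>1.\tag{6}$$

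Thus the first inequality in (5) is preserved, and every reduced charge is less than $1$. It remains to check the second inequality for each new call.

In Estimate$(s)$ with $s\geq1$, the point $x'$ was called at a level below $s$. Hence $\psi(s)\le h(x')\le\psi(s)+9$, and all calls of this procedure satisfy (5). A hit with parameter $a$ gives $\psi(s-1)\le a$, so $\psi(s)\le a+1$. By Lemma 2, the final value of $a$ is less than $\psi(s)$. The procedure therefore runs at most $11$ series, and

$$\psi(s)\le\hat\psi(s)\le\psi(s)+2 .$$

For a step (4), put $\xi=(1+\lambda)\psi(p)-\lambda\psi(p-b)\ge0$. Since $0<\lambda\le1$,

$$\xi+2\le a\le\xi+8.\tag{7}$$

In particular the projection is onto a nonempty set. Convexity gives $\xi\le\psi(p+\lambda b)=\psi(r+1)\le\psi(r)+1$. This completes the proof of (5).

*Abandoned series.* Suppose that

$$p+b+1\le s^*,\qquad D:=\psi(p+b)-2\psi(p)+\psi(p-b)\le1.\tag{8}$$

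Let $u^*$ and $v^*$ attain $\psi(p+1)$ and $\psi(p+b+1)$. At each step (4), convexity and (7) give

$$F(x^\circ)\le-(p+1+\lambda b)=-s,$$

$$h(x^\circ)\le1+(1-\lambda)\psi(p)+\lambda\psi(p+b)=1+\xi+\lambda D\le a .$$

By Lemma 2 the series (4) is not abandoned.

If $b=1$, then (8) always holds, by (5) and the bounds on the slopes. So the recursion never goes below $b=1$. The top-level procedure cannot end, because $r<\bar b$. Only the budget remains to be checked.

Fix $b$. The values of $p$ used with it are distinct multiples of $b$ in $[0,s^*-2)$. At most one of them violates the first condition in (8). Over all nonnegative multiples satisfying that condition, the nonnegative numbers $D$ telescope to a sum of at most $b$, so fewer than $b$ of them exceed $1$. Hence at most $\min\{b,\bar b/b\}$ series (4) are abandoned for this $b$. Summing over powers of two gives at most $4\sqrt{\bar b}$, so Advance is invoked at most $1+8\sqrt{\bar b}$ times.

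*Total charge.* Apart from the hits of its series (4), one invocation incurs reduced charge at most $2\cdot11\cdot3+3=69$.

Each hit in (4) raises the level to a new value $r'$, and by (6) it has $\|g\|>(s^*-r'-1)/2$. The numbers $s^*-r'-1$ exceed $1$ and differ from one another by at least $1$. All these hits together therefore incur at most $\sum_{j\ge1}4/j^2<7$.

Adding the first call and using $\bar b\le22M_0R/\varepsilon$, we get

$$\sum_k c_k\le121\Big(8+69\big(1+8\sqrt{\bar b}\,\big)\Big)\le121\cdot629\sqrt{\bar b}<2^{19}\sqrt{M_0R/\varepsilon}.$$

The method thus calls an $\varepsilon$-solution before it stops. □

## 5. The second method: discarding one observation

The second method is a bundle method in which the cuts with small subgradients are raised artificially and given a small weight. As a result, each new small subgradient makes progress, unless it is the first one of its size.

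Let $\ell_j(x)=F(x_j)+\langle g_j,x-x_j\rangle$. For $k\ge1$ and $i\ge0$ put

$$F_k=\max_{j<k}\ell_j,\qquad F_{k,i}=\max\{\ell_j:\ j<k,\ \|g_j\|\le4^i\},\qquad\theta_i=\tfrac12\,8^{-i},$$

where an empty maximum is $-\infty$. Define

$$\Phi_k(x)=\frac37F_k(x)+\sum_{i\ge0}\theta_i\max\big\{F_k(x),\ F_{k,i}(x)+5\cdot4^i\big\}+h(x)+\frac12\|x\|^2,\tag{9}$$

$$x_k=\arg\min_{x\in X}\Phi_k(x),\qquad\Lambda_k=\Phi_k(x_k).$$

For large $i$ we have $F_{k,i}=F_k$, so the tail of the series is explicit. The functions $\Phi_k$ are nondecreasing in $k$. Since $\sum\theta_i=4/7$ and $\sum4^i\theta_i=1$,

$$F_k+h\ \le\ \Phi_k\ \le\ F_k+h+\tfrac{11}2\qquad\text{on }X.\tag{10}$$

The method stops after call $N$ if

$$\min_{k\le N}\Upsilon(x_k)-\Lambda_{N+1}\le\tfrac{11}2,\tag{11}$$

and returns the best called point $\hat t$. To state the primal guarantee, put, in the original variables,

$$\Psi_R(f)=\max\{\langle f,t\rangle-h(t):\ t\in Z,\ \|t-\bar t\|\le R\}.$$

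**Theorem 3.** *Criterion (11) holds as soon as*

$$\sum_{k=0}^Nc_k-\max_{k\le N}c_k\ \ge\ 2^{14}.\tag{12}$$

*Whenever (11) holds, $\hat t$ is an $\varepsilon$-solution. For problem (2), some convex combination $\hat f$ of $f^0,\dots,f^N$ then satisfies $\Upsilon(\hat t)+\Psi_R(\hat f)\le\varepsilon$.*

Condition (12) is condition (1) with $C=2^{14}$, applied after one call of smallest norm has been deleted.

**Proof.** If (11) holds, then (10) gives

$$\min_{k\le N}\Upsilon(x_k)\le\min_X(F_{N+1}+h)+11\le\Upsilon_*+11 .$$

By the minimax theorem, $\min_X(F_{N+1}+h)=\min_X(\sum_j\alpha_j\ell_j+h)$ for some convex weights $\alpha_j$. For problem (2), the $j$-th cut in the original variables is $-\langle f^j,t\rangle$. So $\hat f=\sum_j\alpha_jf^j$ has the stated property.

Now suppose that (11) fails at $N$. For $1\le k\le N+1$ put $\Delta_k=\min_{j\le N}\Upsilon(x_j)-\Lambda_k$. These numbers are nonincreasing and exceed $11/2$. By (10),

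$$F(x_k)-F_k(x_k)\ge\Delta_k,\qquad1\le k\le N.\tag{13}$$

The *class* of call $k$ is the least $i\ge0$ with $\|g_k\|\le4^i$. A call is a *repeat* if some earlier call has the same or a smaller class.

Let call $k\le N$ be a repeat of class $i$, let $j$ be such an earlier call, and put $r=4^i$. By (13) and convexity,

$$\Delta_k\le F(x_k)-F_{k,i}(x_k)\le F(x_k)-\ell_j(x_k)\le\langle g_k-g_j,x_k-x_j\rangle\le4r.\tag{14}$$

Since $\Delta_k>4$, we have $i\ge1$, and hence $\|g_k\|>r/4$.

Inequality (14) also gives $F_k(x_k)<F_{k,i}(x_k)+5r$. Let $\tilde\Phi$ be obtained from (9) by replacing the $i$-th maximum with $F_{k,i}+5r$. This function is $1$-strongly convex and coincides with $\Phi_k$ near $x_k$. Therefore $x_k$ minimizes it on $X$, and

$$\tilde\Phi(x)\ge\Lambda_k+\tfrac12\|x-x_k\|^2,\qquad x\in X .$$

The new cut enters $F_{k+1,i}$, so $\Phi_{k+1}\ge\tilde\Phi+\theta_i(\ell_k-F_{k,i})_+$. The function $\ell_k-F_{k,i}$ is $2r$-Lipschitz and is at least $\Delta_k$ at $x_k$. Consequently, for every $\beta\in[0,\theta_i]$,

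$$\Delta_k-\Delta_{k+1}\ \ge\ \min_{\delta\ge0}\Big\{\tfrac12\delta^2+\beta(\Delta_k-2r\delta)\Big\}=\beta\Delta_k-2\beta^2r^2 .$$

Take $\beta=\sqrt{\Delta_k}/(4r^2)$. By (14) this is at most $\frac12r^{-3/2}=\theta_i$. We obtain $\Delta_k-\Delta_{k+1}\ge\Delta_k^{3/2}/(8r^2)$, and so

$$\Delta_{k+1}^{-1/2}-\Delta_k^{-1/2}\ \ge\ \frac{\Delta_k-\Delta_{k+1}}{2\Delta_k^{3/2}}\ \ge\ \frac1{16r^2}\ \ge\ \frac{\|g_k\|^{-2}}{256}.$$

Summing, the reduced charges of all repeats total at most $256\,(11/2)^{-1/2}<110$.

The remaining calls have distinct classes. At most one of them has class $0$, and the others contribute at most $\sum_{i\ge1}16^{1-i}<2$. Thus all calls except at most one have total charge less than $121\cdot112<2^{14}$, and (12) fails. □

**Corollary 1.** *Let $\mu\in[0,1]$. For $Q\ge2^{17}$ and $0<q\le1$,*

$$2^{-42}\min\{\sqrt Q,\ q^{-2}\}\ \le\ C_\mu(Q,q)\ \le\ 2^{19}\min\{\sqrt Q,\ q^{-2}\}.$$

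*For $q\ge1$ we have $C_\mu(Q,q)\le2^{14}+1$. For $\kappa\ge2^{22}$,*

$$2^{-42}\kappa^{2/5}\ \le\ \sup_{Q/q=\kappa}C_\mu(Q,q)\ \le\ 2^{19}\kappa^{2/5}.$$

**Proof.** Theorem 2 gives $C_\mu\le2^{19}\sqrt Q$. Every charge is at most $q^{-2}$, so Theorem 3 gives $C_\mu\le2^{14}+q^{-2}$. Together with Theorem 1, this proves the first two statements.

If $Q/q=\kappa$, then either $\sqrt Q\le\kappa^{2/5}$ or $q^{-2}\le\kappa^{2/5}$. This gives the last upper bound. For the lower bound take $Q=\kappa^{4/5}$ and $q=\kappa^{-1/5}$. □

## 6. Concluding remarks

**Remark 1.** Inequality (\*) of [1] fails for the steps $\gamma_k=\varepsilon/M_k^2$ already on two routes, and the error does not disappear with more iterations. Let $\bar t^N$ be the $\gamma_k$-weighted average of the iterates of composite mirror descent started at $\bar t$. Inequality (\*) would imply $\limsup_N\Upsilon(\bar t^N)-\Upsilon_*\le\varepsilon/2$.

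Take unit demand, any $\mu\in[0,1]$, a multiple $H\ge200$ of $4$, and $\varepsilon\le1/(2H)$. One route is a chain of $H$ links of type $\mu$ with $\bar f_e=1/2$ and $a_e=1/H$. The other is a connector whose cost exceeds the free-flow time of the chain by $1$. Here $\kappa^2=H$.

The links of the chain always have equal delays. Let $z$ be their sum. Up to a constant,

$$\Upsilon=-\min\{z,1\}+\frac{z^{1+\mu}}{2(1+\mu)},\qquad\text{so}\qquad\Upsilon-\Upsilon_*\ge\frac{|z-1|}2 .$$

A step that loads the chain has weight $\varepsilon/H$, and a step that loads the connector has weight $\varepsilon$. They give, respectively,

$$z^+=z+\varepsilon\big(1-\tfrac12(z^+)^\mu\big),\qquad z^+=z-\tfrac12\varepsilon H(z^+)^\mu .$$

After its initial ascent, $z$ stays in $[1/2,1+\varepsilon]$. Each connector step lowers $z$ by between $\varepsilon H/4$ and $3\varepsilon H/4$. It is followed by at most $3H+1$ chain steps, each raising $z$ by between $\varepsilon/4$ and $\varepsilon$. The total weight of such a cycle is at most $5\varepsilon$, while over the cycle

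$$\sum\gamma_k(1-z_k)\ \ge\ \frac{\varepsilon}{H}\sum_{j=1}^{H/4}\varepsilon\Big(\frac H4-j\Big)-\varepsilon^2=\frac{(H-36)\,\varepsilon^2}{32}.$$

Hence

$$\liminf_{N\to\infty}\Upsilon(\bar t^N)-\Upsilon_*\ \ge\ \frac{\kappa^2-36}{320}\,\varepsilon\ >\ \frac\varepsilon2 .$$

**Remark 2.** The same example covers the pure stable dynamics model: for $\mu=0$, replacing the connector by a link of capacity $2$ changes no iterate. So the adaptive statement of [1] needs a correction in this case too. It becomes the usual projected subgradient bound if $M_k$ is redefined as $\|\bar f-f^k\|$, the norm of a subgradient of the whole objective. The example does not concern constant steps.

**Remark 3.** Let $\Psi$ be the primal potential of [1]. In the stable dynamics model,

$$\Psi_R(f)=\Psi(f)+R\,\|(f-\bar f)_+\| .$$

Theorem 3 therefore controls the duality gap and the capacity violation together, as the second recovery scheme of [1] does. In the Beckmann model, $\Psi_R(f)=\Psi(f)$ whenever $\|\tau(f)-\bar t\|\le R$.

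**Remark 4.** Theorem 1 is an oracle bound. It does not apply to algorithms that read the graph directly, and its proof uses the restriction of calls to $Z$, where connector times are fixed. Theorems 2 and 3 count only oracle calls, and their auxiliary problems are more expensive than a mirror descent step. The choice between the two methods in Corollary 1 uses $Q$ and $q$. The absolute constants have not been optimized.

## References

1. Gasnikov A.V., Gasnikova E.V., Nesterov Yu.E. Dual methods for finding equilibriums in mixed models of flow distribution in large transportation networks. Comput. Math. Math. Phys. 58 (2018). Russian preprint: arXiv, April 2016.
2. Beckmann M., McGuire C.B., Winsten C.B. Studies in the Economics of Transportation. Yale University Press, 1956.
3. Nesterov Yu., de Palma A. Stationary dynamic solutions in congested transportation networks: summary and perspectives. Networks and Spatial Economics 3 (2003), 371–395.
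4. Levy K.Y. Online to offline conversions, universality and adaptive minibatch sizes. arXiv:1705.10499.
5. Orabona F. Normalized gradients for all. arXiv:2308.05621.
6. Duchi J., Shalev-Shwartz S., Singer Y., Tewari A. Composite objective mirror descent. Proc. COLT, 2010.
7. Duchi J., Hazan E., Singer Y. Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. 12 (2011), 2121–2159.
8. Kubentayeva M., Gasnikov A. Finding equilibria in the traffic assignment problem with primal-dual gradient methods for stable dynamics model and Beckmann model. arXiv:2008.02418.
9. Bojovic M., Salzo S., Pontil M. AdaGrad does not adapt to Hölder-smoothness for composite objectives. arXiv:2606.29893.
10. Nemirovski A.S., Yudin D.B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
11. Giesen J., Jaggi M., Laue S. Approximating parameterized convex optimization problems. ACM Trans. Algorithms 9 (2012).
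12. Mairal J., Yu B. Complexity analysis of the Lasso regularization path. arXiv:1205.0079.
13. Polyak B.T. Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. 9 (1969), no. 3, 14–29.
14. Kiwiel K.C. Efficiency of proximal bundle methods. J. Optim. Theory Appl. 104 (2000), 589–603.
15. Teo C.H., Vishwanathan S.V.N., Smola A., Le Q.V. Bundle methods for regularized risk minimization. J. Mach. Learn. Res. 11 (2010), 311–365.
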